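# Courtyard: Deterministic, Parallel and Reducible Sketches for Frequent Elements in Near-Linear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency summaries parallelize best when they are arrays of small cells, each merged without looking at the others. *Count-Min Sketch* and *Topkapi* have this form but are randomized. The *Frequent* algorithm guarantees error $\epsilon N$ on $N$ items deterministically, but its merge couples all of its $1/\epsilon$ counters. Deterministic linear sketches have independent cells, but need $\Omega(\epsilon^{-2})$ of them. In this paper, we present *Courtyard*, a deterministic summary with independent cells that breaks this quadratic barrier. Suppose there are $n$ possible keys and at most $N^*$ items, and all cells are merged along the same, arbitrary, tree. For every fixed $\gamma>0$, Courtyard uses $\epsilon^{-1-\gamma}\,\mathrm{polylog}(nN^*)$ cells of $\mathrm{polylog}(nN^*)$ bits. We also show that the common tree cannot be dispensed with. If each cell may be merged along its own arbitrary tree, and $n$ and $N^*$ are at least fixed polynomials in $1/\epsilon$, then every deterministic summary with $w$-bit cells needs $\epsilon^{-4/3}/\mathrm{poly}(w,\log\frac1\epsilon)$ cells.

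## 1 Introduction

Finding the most frequent elements of a data set that is spread over many machines is a basic aggregation task. Exact histograms are too large to communicate. Each machine therefore builds a small summary, and the summaries are combined by a reduction. The usual goal is to estimate every frequency to within $\epsilon N$, where $N$ is the total number of items.

Two families of summaries are in common use. The *Frequent* algorithm (*FA*) [13] is deterministic, keeps $O(1/\epsilon)$ counters, and is *reducible*, or mergeable [1]. Its merge aligns two maps by key and then prunes them with a global threshold. *Count-Min Sketch* (*CMS*) [6] is a flat array, merged one position at a time, but it is randomized and does not record which keys are frequent.

Mandal, Jiang, Shrivastava and Sarkar [12] set out to combine the advantages of the two. Their *Topkapi* sketch puts a one-counter FA in every cell of a CMS. Each merged cell depends only on the two corresponding input cells, and they use this to overlap communication with merging. We call such a summary *cell-wise*. Its cells can be divided among processors that never communicate, or be merged by a device that holds only a few cells at a time.

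One advantage of FA is lost in Topkapi: the guarantee is again probabilistic. This appears hard to avoid. Once the hash functions are fixed, an input can flood the few buckets of a chosen key. The standard remedy is to use many more rows, which gives a deterministic linear sketch, and such sketches need $\Omega(\epsilon^{-2})$ counters [7, 14]. So can a summary with small independent cells have the worst-case guarantee of FA at nearly the size of FA? We show that the answer depends on whether the cells agree on the order of the reduction.

**Our Contributions** Let there be $n$ possible keys and at most $N^*$ items, and let $L=\Theta(\log(nN^*))$.

1. We present *Courtyard*, a deterministic cell-wise summary that is correct on every input and every merge tree, provided that all cells use the same tree. For every fixed $\gamma>0$, an explicit version has $\epsilon^{-1-\gamma}L^{O(1)}$ cells of $L^{O(1)}$ bits. To our knowledge, no earlier deterministic summary with polylogarithmic independent cells had an exponent below 2. No summary can have an exponent below 1.
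2. With somewhat larger cells, the total size falls to $\epsilon^{-1-o(1)}$ whenever $L=\epsilon^{-o(1)}$. Local streams can be processed at the update cost of FA, followed by one conversion.
3. Suppose that the cells may be merged along arbitrary separate trees, and that $n\ge\epsilon^{-2}$ and $N^*\ge\epsilon^{-7}$. We prove that every deterministic summary with $w$-bit cells then needs $\Omega(\epsilon^{-4/3}w^{-10/3}\log^{-4}\frac1\epsilon)$ cells. The cells and the decoder may be arbitrary functions.

Consider four properties: determinism, small independent cells, nearly linear size, and freedom to merge each cell in its own order. When $L=\epsilon^{-o(1)}$ and $n,N^*$ are as in item 3, our results show that any three are attainable, but not all four (Table 1).

Table 1: Summaries with error $\epsilon N$. Factors polynomial in $L$ are omitted.

| Summary | Deterministic | Cell size | Cells | Separate trees |
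|---|---|---|---|---|
| FA [13, 1] | yes | $\epsilon^{-1}$ | 1 | trivially |
| Topkapi [12] | no | 1 | $\epsilon^{-1}$ | yes |
| Linear sketches [8, 14] | yes | 1 | $\epsilon^{-2}$ | yes |
| **Courtyard** | yes | 1 | $\epsilon^{-1-\gamma}$ | no |
| **Lower bound** | yes | 1 | $\ge\epsilon^{-4/3}$ | yes |

## 2 Background

### 2.1 Notations

Keys are $\lambda$-bit strings, and $n=2^\lambda\ge2$. An input is a multiset of $N\le N^*$ keys with frequency vector $f$. The bound $N^*\geq 2$ is known in advance. We set $T=\lceil\log N^*\rceil$ and $L=\lambda+T+3$, and assume $1/N^*\le\epsilon\le1/2$. Logarithms are to base 2.

**Cell-wise Summary:** A deterministic cell-wise summary has $P$ cells of $w$ bits. Each cell has an initialization map from keys to $\{0,1\}^w$ and a merge map $\{0,1\}^w\times\{0,1\}^w\to\{0,1\}^w$. A decoder maps the $P$ final states to a vector $\hat f$.

A *merge tree* for $f$ is a binary tree whose leaves are labeled by the $N$ items. A cell is evaluated on it from the leaves to the root. A streaming update is a merge with one leaf. The summary has *error* $\epsilon$ if $\|\hat f-f\|_\infty\le\epsilon N$. We distinguish two requirements.

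- *Common tree:* the guarantee holds whenever all cells are evaluated on the same merge tree for $f$. An ordinary tree reduction, pipelined or not, is of this kind.
- *Separate trees:* the guarantee holds even if every cell is evaluated on a different merge tree for $f$.

If every merge map is associative and commutative, the two requirements coincide. In either case $Pw=\Omega(1/\epsilon)$ when $n\ge1/\epsilon$, because any set of at most $1/(3\epsilon)$ keys can be recovered exactly from its summary.

### 2.2 Approximate Algorithms

**Counter-based Algorithms:** FA with $\lceil 1/\epsilon\rceil$ counters underestimates each frequency by at most $\epsilon N$ [13], and this survives arbitrary merges [1]. The q-digest [15] is a deterministic reducible summary that divides the items among the nodes of a binary trie. We borrow this way of splitting data. Neither summary divides into small independent cells.

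**Sketch-based Algorithms:** Topkapi [12] and MV-Sketch [16] keep a majority vote in each bucket of a randomized sketch. Deterministic linear sketches include CR-precis [8] and the incoherent matrices of Nelson, Nguyen and Woodruff [14], which have $O(\epsilon^{-2}\log n)$ rows. For $n>2\epsilon^{-2}$, a linear map that works for all vectors needs $\Omega(\epsilon^{-2})$ rows [7, 14]. Restricting to nonnegative vectors does not help, since a kernel vector is the difference of two of them. The same divide appears in work on networks with bounded memory [2]. There, FA is merged using $\Omega(1/\epsilon)$ words per node, and CR-precis is the deterministic example of a summary that can be merged in a streaming fashion.

**Techniques:** Our construction also uses the logarithmic method [3] and expander-based load balancing, as in deterministic dictionaries [4]. Our lower bound is related to the reductions from turnstile algorithms to linear sketches [7, 11, 10]. Those reductions rely on deletions, which we do not have. The bound also uses a sampling argument in the style of Clarkson [5], and the projection argument behind linear sketching lower bounds [14].

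## 3 Our Proposal: Courtyard

### 3.1 Intuition

Since fixed buckets can be flooded, we let the data define the buckets. Consider a small table of the key prefixes that account for more than a $1/m$ fraction of the items. Each item is either counted exactly in the table, or has a first prefix that drops out of it. Grouping the items by that prefix, and by the time at which it drops out, gives groups of at most $N/m$ items. The occurrences of one key fall into only $\lambda T$ groups. Summarizing each group recursively therefore improves the error by a factor of about $m/(\lambda T)$ per level.

Every cell keeps its own copy of the table, follows one group, and then repeats this inside the group. The difficulty is to decide which cell follows which group. Data cannot move between cells, and we do not know in advance which groups will compete for a cell. So we replicate each group in $d$ *slots* chosen by an expander. At every merge, a group gives up a few of its slots, which is enough to remove all conflicts.

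Different items now survive in different sets of slots, and the summary has no room to remember these sets. We still need to count each item once. To this end, we place the $d$ slots on a circle in the complex plane. When slots are lost, we multiply the contents of all $d$ slots by an analytic function that vanishes at the lost slots and equals 1 at the origin. Any product of such functions also equals 1 at the origin. By the mean value property, the average over the slots then counts each item almost exactly once, whatever its history.

### 3.2 Courtyard: Algorithm Descriptions

Fix an integer $\mu$ with $L\le\mu\le2^L$, and set
$$m=3\lambda T\mu,\qquad D=\lceil\log(2/\epsilon)/\log\mu\rceil .$$

**Slots.** Each nonempty prefix $v$ has $d$ distinct slots $\Gamma(v,0),\dots,\Gamma(v,d-1)$ in $\{1,\dots,M\}$. For an integer $b\ge1$ with $d\ge bL^2$, we require the following.

> (E) Every set $C$ of at most $2m\lambda$ prefixes has at least $(d-b)|C|$ distinct slots in total.

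Lemma 4.2 constructs $\Gamma$. By Hall's theorem, each $v\in C$ can be granted $d-b$ of its slots so that no slot is granted twice. We fix a deterministic matching algorithm for this purpose. Let $E_C(v)$ be the set of the $b$ indices $j$ for which $v$ is not granted $\Gamma(v,j)$.

**Multipliers.** Let $\Lambda=b(T+1)$ and $\rho=e^{-1/\Lambda}$. For $0\le j<d$, define
$$z_j=\rho\,e^{2\pi\mathrm{i}j/d},\qquad B_j(z)=\frac{1-z/z_j}{1-\overline{z_j}\,z}.$$
This is a rescaled Blaschke factor. It has $B_j(0)=1$, and its only zero is $z_j$.

**Blocks.** A summary of $N$ items has one *block* for each 1 in the binary expansion of $N$. The block for bit $h$ summarizes $2^h$ items, arranged as the leaves of a perfect binary tree of height $h\le T$. Two summaries are merged by binary addition, and each carry joins two blocks of equal height, chosen by a fixed rule. Every cell stores $N$ and its own state for each block. Under a common merge tree, all cells form the same blocks. It remains to describe one block.

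**Gains.** For the recursion, we allow each node $\nu$ of a block's tree to carry a complex *gain* $g(\nu)$. In the original tree all gains are 1. Paths include both endpoints. A leaf is *live* at an ancestor $\nu$ if all gains on its path to $\nu$ are nonzero. Its *value* is the product of the gains on its path to the root. We want to estimate $F(x)$, the total value of the leaves with key $x$.

**Tables.** The table at $\nu$ contains:

- the number $G(\nu)$ of leaves that are live at $\nu$;
- a set of *active* prefixes $u$, each with a count $c_\nu(u)$;
- a complex sum $\sigma_\nu(x)$ for each active full key $x$.

Absent entries are read as 0. If $g(\nu)=0$, the table is empty and $G(\nu)=0$. Otherwise, at a leaf with key $x$, we set $G(\nu)=1$ and $\sigma_\nu(x)=g(\nu)$, and every prefix of $x$ is active with count 1. This includes the empty prefix and $x$ itself. At an internal node with nonzero gain and children $\nu',\nu''$, we set $G(\nu)=G(\nu')+G(\nu'')$. A prefix $u$ is active if
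$$c_{\nu'}(u)+c_{\nu''}(u)>G(\nu)/m ,$$
and then $c_\nu(u)$ is the left-hand side. For an active full key, $\sigma_\nu(x)=g(\nu)(\sigma_{\nu'}(x)+\sigma_{\nu''}(x))$.

Fewer than $m$ prefixes of each length are active. Let $C(\nu)$ be the set of one-bit extensions of the active prefixes of length less than $\lambda$. Then $|C(\nu)|\le2m\lambda$, and we write $E_\nu$ for $E_{C(\nu)}$.

**Derived trees.** Let $v$ be a nonempty prefix and $1\le t\le T$. A node $\nu$ of height $\tau$ *admits* $(v,t)$ if $v\in C(\nu)$ and one of the following holds:

- $\tau<t$ and $v$ is active at $\nu$;
- $\tau=t$ and $v$ is not active at $\nu$;
- $\tau>t$.

For $0\le j<d$, the *derived tree* $(v,t,j)$ has the same nodes and keys as the given tree, with gains
$$g^{v,t,j}(\nu)=\begin{cases}g(\nu)\prod_{\ell\in E_\nu(v)}B_\ell(z_j)&\text{if $\nu$ admits $(v,t)$,}\\0&\text{otherwise.}\end{cases}$$
This gain is nonzero exactly when $\nu$ admits $(v,t)$ and $v$ is granted the slot $\Gamma(v,j)$. Hence, for given $t$ and slot $s$, at most one pair $(v,j)$ with $\Gamma(v,j)=s$ has a nonzero gain at $\nu$. We call that pair the *tenant* of $(t,s)$ at $\nu$. The tenant is determined by the table and the height of $\nu$.

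**Cells.** The depth-0 structure has one cell, whose state is always *blank*. A cell of the depth-$i$ structure is indexed by $(t,s,p)$, where $p$ indexes a cell of the depth-$(i-1)$ structure. If $g(\nu)=0$, its state at $\nu$ is blank. Otherwise the state has two parts:

1. the table at $\nu$;
2. the state of cell $p$ at $\nu$ in the derived tree $(v,t,j)$, where $(v,j)$ is the tenant of $(t,s)$ at $\nu$. This *nested state* is blank if there is no tenant.

A blank state is read as an empty table with a blank nested state. Courtyard is the depth-$D$ structure. Algorithm 1 computes the state of one cell.

**Algorithm 1:** Join$(i,(t,s,p),\tau,g,S',S'')$

**Data**: depth $i$, a cell index, a node's height $\tau$ and gain $g$, and the cell's states $S',S''$ at the two children

**Result**: the cell's state at the node

1. **if** $i=0$ or $g=0$ **then return** blank
2. compute the new table from the tables in $S'$ and $S''$
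3. **if** $(t,s)$ has no tenant **then return** (table, blank)
4. let $(v,j)$ be the tenant and $g'$ its derived gain
5. let $R'$ be the nested state of $S'$ if the tenant at that child is $(v,j)$, and blank otherwise; define $R''$ likewise
6. **return** (table, Join$(i-1,p,\tau,g',R',R'')$)

**Queries.** Let the root have height $h$. We set $\hat F_0(x)=0$ and
$$\hat F_i(x)=\sigma_{\rm root}(x)+\sum_{v}\ \sum_{t=1}^{h}\ \frac1d\sum_{j=0}^{d-1}\hat F^{\,v,t,j}_{i-1}(x).\tag{1}$$
Here $v$ ranges over the nonempty prefixes of $x$, and $\hat F^{\,v,t,j}_{i-1}$ is the estimate for the derived tree $(v,t,j)$. If that tree has gain 0 at the root, the estimate is 0. Otherwise it is computed from the nested states of the cells $(t,\Gamma(v,j),\cdot)$. Finally, $\hat f_x$ is the real part of the sum of $\hat F_D(x)$ over the blocks.

### 3.3 Courtyard: Properties

**Theorem 3.1** *Let $\mu$ be an integer with $L\le\mu\le2^L$. Under a common tree, Courtyard is a deterministic cell-wise summary with error $\epsilon$, and*
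$$w=O(\mu L^6),\qquad P\le(2\mu/\epsilon)^{1+O(\kappa)}.$$
*There are two versions.*

(a) *$\kappa=\log L/\log\mu$, using a fixed non-explicit graph $\Gamma$ that is part of the algorithm and is not stored in the summary.*

(b) *$\kappa=\sqrt{\log L/\log\mu}$, with an explicit construction. A cell is initialized or merged in time $\mu^{O(1)}$, and a frequency query takes time $\mu^{O(1)}\epsilon^{-O(\kappa)}$.*

**Corollary 3.2** *Under a common tree, deterministic cell-wise summaries with error $\epsilon$ exist with the following parameters.*

1. *For every $0<\gamma\le1$, an explicit summary has $w=L^{O(1/\gamma^2)}$ and $P=\epsilon^{-1-\gamma}L^{O(1/\gamma^2)}$.*
2. *A non-explicit summary has $w\le\Delta$ and $Pw\le\Delta/\epsilon$, where $\Delta=2^{O(\sqrt{\log(1/\epsilon)\log L})}L^{O(1)}$.*

**Proof:** For the first claim, use (b) with $\mu=\min\{L^{\lceil c/\gamma^2\rceil},2^L\}$ for a large constant $c$. If the minimum is $2^L$, then $1/\epsilon\le\mu$, so $P\le\mu^{O(1)}$. For the second, use (a) with $\log\mu=\max\{\log L,\sqrt{\log(1/\epsilon)\log L}\}$, rounding $\mu$ up. ∎

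### 3.4 Practical Considerations

**Reporting.** A key with a nonzero estimate appears in some stored table. We can therefore query all stored keys and report the heavy hitters or the top $K$, padding the list arbitrarily if necessary. Each key reported in the top $K$ has frequency at least the $K$-th largest frequency minus $2\epsilon N$. Quantiles follow in the usual way, by keeping one summary with error $\epsilon/\lambda$ for each prefix length.

**Local updates.** A machine need not touch every cell for every item. It can run FA with error $\epsilon/2$ on its stream and then convert the resulting multiset into a Courtyard summary with error $\epsilon/2$. The errors add up to at most $\epsilon N$. In the explicit version, the conversion takes time $\mu^{O(1)}\epsilon^{-1-O(\kappa)}$, as shown at the end of Section 4.

The polylogarithmic factors are large. Our results are asymptotic, and we do not claim a practical speedup over Topkapi.

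## 4 Courtyard: Theoretical Analysis

We first recall the explicit expanders of Guruswami, Umans and Vadhan.

**Theorem 4.1** ([9, Theorem 3.3]) *For every power of two $q$ and all positive integers $a,\beta,r$, there is an explicit bipartite graph with $q^a$ left vertices, $q^{r+1}$ right vertices, and $q$ distinct neighbors per left vertex, in which every left set $C$ with $|C|\le\beta^r$ has at least $(q-(a-1)(\beta-1)r)|C|$ neighbors.*

Theorem 3.1 follows from the five lemmas below, together with a count of the bits.

**Lemma 4.2** *For either value of $\kappa$, there is a graph $\Gamma$ satisfying (E) and $d\ge bL^2$, with $TM\le\mu^{1+O(\kappa)}$ and $\lambda Td\le\mu^{O(\kappa)}$. For the second value it is explicit.*

**Proof:** Let $k=2m\lambda$, so $k\le6\mu L^3$. There are fewer than $2^{\lambda+1}$ prefixes.

For (a), take $b=\lambda+3$ and $d=bL^2$. Divide the slots into $d$ parts of size $6L^2k$, and choose each $\Gamma(v,j)$ independently and uniformly from part $j$. For a set of $c\le k$ prefixes, expose its $cd$ edges one at a time. Each edge hits an earlier slot with conditional probability at most $1/(6L^2)$. The probability of at least $bc$ such hits is at most
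$$\binom{cd}{bc}(6L^2)^{-bc}\le(e/6)^{bc}\le2^{-bc}.$$
A union bound shows that (E) fails with probability at most $\sum_{c\ge1}2^{(\lambda+1)c-bc}=1/3$. We have $d=L^{O(1)}$ and $M=\mu L^{O(1)}$, and $L=\mu^\kappa$.

For (b), apply Theorem 4.1 with $a=\lambda+1$, $\beta=\lceil\mu^\kappa\rceil$ and $r=\lceil\log k/\log\beta\rceil$. Set $b=a\beta r$, and let $d=q$ be the least power of two that is at least $bL^2$. Then (E) holds. Since $k\le\mu^{O(1)}$, we have $r=O(1/\kappa)=O(L)$, and so $q\le\beta L^{O(1)}$. Since $L=\mu^{\kappa^2}$,
$$M=q^{r+1}\le k\beta^2L^{O(1/\kappa)}\le\mu^{1+O(\kappa)}.\qquad∎$$

**Lemma 4.3** *Let $\Phi$ be a product of at most $\Lambda$ factors $B_\ell$, with repetitions allowed. Then $|\Phi(z_j)|\le e$ for all $j$, and*
$$\Big|\frac1d\sum_{j=0}^{d-1}\Phi(z_j)-1\Big|\le\frac{\epsilon}{16}.$$

**Proof:** Each $B_\ell$ is analytic on the closed unit disc and has modulus $1/\rho$ on the unit circle. So $|\Phi|\le\rho^{-\Lambda}=e$ on the disc. By Cauchy's estimate, its Taylor coefficients satisfy $|a_r|\le e$, and $a_0=1$. Averaging over the $d$ points gives $\sum_{r\ge0}a_{rd}\rho^{rd}$, which differs from 1 by at most $e\rho^d/(1-\rho^d)$. Finally, $d/\Lambda\ge L\ge\ln(48/\epsilon)$, so $\rho^d\le\epsilon/48$. ∎

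**Lemma 4.4** *Algorithm 1 computes the state defined in Section 3.2. In particular, Courtyard is cell-wise.*

**Proof:** We use induction on $i$. The new table depends only on the children's tables and the gain. It determines the tenant $(v,j)$ and, with $g$, the derived gain. Consider a child. If its tenant is also $(v,j)$, then its nested state is the state of cell $p$ in the derived tree $(v,t,j)$. Otherwise that derived tree has gain 0 at the child, so the state of cell $p$ there is blank. In both cases line 5 supplies the correct argument to the recursive call. The state at a leaf is computed directly from its key and gain. ∎

Now fix a tree with gains and of height $h$, and write $G=G(\mathrm{root})$. Call a leaf *live* if it is live at the root. For $1\le t\le h$, let the *group* $(v,t)$ consist of the leaves for which every node on the path to the root admits $(v,t)$. All such leaves are live.

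**Lemma 4.5** *Every group has at most $G/m$ leaves. A live leaf with key $x$ satisfies exactly one of the following.*

1. *The key $x$ is active along the whole path to the root, and the leaf is in no group. The values of these leaves sum to $\sigma_{\rm root}(x)$.*
2. *The leaf is in exactly one group $(v,t)$, and $v$ is a prefix of $x$.*

**Proof:** By induction on the height, $c_\nu(u)$ counts the leaves live at $\nu$ for which $u$ is active along the whole path to $\nu$. The same induction identifies $\sigma_{\rm root}(x)$ as claimed. It also shows that $c_\nu(u)\ge c_\nu(u')$ whenever $u$ is a prefix of $u'$, because addition and thresholding preserve this order. So the active set is closed under taking prefixes. The empty prefix has count $G(\nu)$ and is active whenever $G(\nu)>0$.

At a live leaf, the active prefixes are exactly the prefixes of its key $x$. Thus the leaf is in group $(v,t)$ if and only if:

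- $v$ is a prefix of $x$;
- $v$ with its last bit removed is active along the whole path;
- $t$ is the lowest height on the path at which $v$ is inactive.

If $x$ is active throughout, no pair qualifies. Otherwise exactly one does, and its $v$ is the shortest prefix of $x$ that is inactive somewhere on the path.

For the size bound, let $\nu$ be a node of height $t$ above some member of group $(v,t)$. All members below $\nu$ are counted in $c_{\nu'}(v)+c_{\nu''}(v)$. This sum is at most $G(\nu)/m$, since $v$ is inactive at $\nu$. These nodes $\nu$ have disjoint subtrees and only nonzero gains above them, so their numbers $G(\nu)$ add up to at most $G$. ∎

**Lemma 4.6** *Suppose every leaf has value of modulus at most $\alpha$. Then, for every key $x$,*
$$|\hat F_i(x)-F(x)|\le\epsilon_i\,\alpha\,G,\qquad\text{where }\epsilon_i=\epsilon/8+\mu^{-i}.$$

**Proof:** For $i=0$, we have $|F(x)|\le\alpha G$. Let $i\ge1$. For a leaf $o$ in group $(v,t)$, define
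$$\Phi_o=\prod_{\nu}\ \prod_{\ell\in E_\nu(v)}B_\ell ,$$
where $\nu$ ranges over the path from $o$ to the root. This product has $b(h+1)\le\Lambda$ factors and does not depend on $j$.

In the derived tree $(v,t,j)$, the value of $o$ is its original value times $\Phi_o(z_j)$. Leaves outside the group are not live there. By Lemmas 4.3 and 4.5, the derived tree has at most $G/m$ live leaves, with values of modulus at most $e\alpha$. By induction, each estimate $\hat F^{\,v,t,j}_{i-1}(x)$ is within $\epsilon_{i-1}e\alpha G/m$ of its target.

There are at most $\lambda T$ pairs $(v,t)$ in (1). Replacing all estimates by their targets therefore changes (1) by at most
$$\frac{e\lambda T}{m}\,\epsilon_{i-1}\alpha G\le\frac{\epsilon_{i-1}}{\mu}\,\alpha G .$$
By Lemma 4.5, the resulting expression counts the value of each live leaf $o$ with key $x$ either once, or with coefficient $\frac1d\sum_j\Phi_o(z_j)$. By Lemma 4.3, it is within $\epsilon\alpha G/16$ of $F(x)$. Since $\mu\ge2$, we have $\epsilon/16+\epsilon_{i-1}/\mu\le\epsilon_i$. ∎

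**Proof of Theorem 3.1:** In a block of height $h$, all original gains are 1. So $F(x)$ is the frequency of $x$ in the block, $\alpha=1$, and $G=2^h$. Since $\mu^{-D}\le\epsilon/2$, Lemma 4.6 gives error at most $\frac58\epsilon2^h$ in exact arithmetic.

*Precision.* The sums $\sigma_\nu(x)$ are the only non-integer data stored, and no decision of the algorithm depends on them. Gains are recomputed from the tables, and whether a gain is zero is decided combinatorially. Compute each new sum from the stored ones to absolute accuracy
$$\xi=\frac{\epsilon}{8(2e\lambda T)^D}.$$
In a tree obtained by at most $D$ derivations, the gains along any upward path have product of modulus at most $e^D$, by Lemma 4.3. So each sum at the root is off by at most $2^{h+1}e^D\xi$. Unrolling (1) expresses $\hat F_D(x)$ as a combination of such sums with nonnegative coefficients totaling at most $(2\lambda T)^D$. Rounding thus adds at most $\frac14\epsilon2^h$. Summing over the blocks gives error at most $\frac78\epsilon N$, which leaves room for rounding in the decoder.

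*Size.* We have $D\log L\le D\log\mu=O(L)$, so each stored number takes $O(L)$ bits. A table takes $O(m\lambda L)=O(\mu L^4)$ bits. A cell holds $D\le L$ tables for each of at most $T+1$ blocks, so $w=O(\mu L^6)$. By Lemma 4.2 and $\mu^D\le2\mu/\epsilon$,
$$P=(TM)^D\le(2\mu/\epsilon)^{1+O(\kappa)}.$$

*Time.* In version (b), computing a table, its matching and its gains takes time $\mu^{O(1)}$, and hence so does initializing or merging a cell. A query visits $O((\lambda Td)^D)\le(2\mu/\epsilon)^{O(\kappa)}$ tables per block. ∎

For the conversion in Section 3.4, sort the multiset returned by FA and cut it into blocks. It consists of $O(1/\epsilon)$ runs of equal keys. Identical subtrees that lie inside one run need to be computed only once. At each height, there are then $O(1/\epsilon)$ pairs consisting of a distinct subtree and a key in it. Each key is live in $O((\lambda Td)^D)$ of the recursively derived trees. Computing only the nonempty tables and then writing out the cells takes time $\mu^{O(1)}\epsilon^{-1-O(\kappa)}$.

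## 5 A Lower Bound for Separate Trees

Courtyard relies on all cells computing the same tables, and so on their using the same merge tree. We now show that no deterministic design of comparable size tolerates separate trees. The bound holds even for a weaker task than estimation.

**Theorem 5.1** *Let $n\ge\epsilon^{-2}$ and $N^*\ge\epsilon^{-7}$. Suppose a deterministic cell-wise summary with $P$ cells of $w\ge1$ bits can, under separate trees, distinguish $f_x=0$ from $f_x\ge\epsilon N$ for every key $x$. Then*
$$1/\epsilon=O\big(w^{5/2}P^{3/4}\log^3(2Pw)\big).$$
*Consequently, $P=\Omega\big(\epsilon^{-4/3}w^{-10/3}\log^{-4}(1/\epsilon)\big)$.*

A summary with error $\epsilon/3$ performs this task.

### 5.1 Intuition

A $w$-bit cell must confuse two subsets of any $w+1$ keys. With separate trees, an adversary can exchange such subsets for each cell individually. This makes every cell behave like a few linear measurements, provided that the input contains spare copies of the keys needed for the exchanges. The spare copies lengthen the input, which weakens the guarantee that we want to contradict. The main task is therefore to make all $P$ cells share a small supply of them.

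### 5.2 Proof of Theorem 5.1

Set
$$I=\lceil\log(16Pw)\rceil,\qquad H=w^{5/2}P^{3/4}I^3,\qquad S=c_0PwI^2,\qquad n_0=512S .$$
Here $c_0$ is an absolute integer constant, large enough that $2^S>(2wS+1)^{PwI}$. Assume that $1/\epsilon>cH$ for a sufficiently large constant $c$. Then $n_0\le\epsilon^{-4/3}$, and we work with $n_0$ of the keys. The lemmas below produce two inputs that the summary cannot tell apart.

Fix one merge tree for each nonempty set of keys. A *swap* for cell $p$ is a pair $(A,B)$ of distinct nonempty sets, with $|A\cup B|\le w+1$, whose trees give the same state in cell $p$. Its *footprint* is $A\cup B$, and its *vector* is $1_A-1_B$. A swap can be reversed. Since $2^{w+1}-1>2^w$, every set of $w+1$ keys contains the footprint of a swap.

A set $Y$ *reaches* a key $y\notin Y$ for cell $p$ if some swap for $p$ has footprint in $Y\cup\{y\}$ and $y\in A\triangle B$. Let $\theta_i=4w/2^i$.

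**Lemma 5.2** *There are sets $Y_1,\dots,Y_I$ with $|Y_i|\le I2^i$, a set $X$ disjoint from them with $|X|\ge n_0/2$, and, for each cell $p$, a partition of $X$ into sets $U_{p,1},\dots,U_{p,I}$, such that:*

1. *$Y_i$ reaches every key of $U_{p,i}$ for cell $p$;*
2. *$|U_{p,i}|\le\theta_in_0$;*
3. *for each $i$, every key lies in $U_{p,i}$ for at most $4IP\theta_i$ cells $p$.*

**Proof:** Say that $Y$ *misses* $y$ for $p$ if $y\notin Y$ and $Y$ does not reach $y$ for $p$. Enlarging $Y$ can only shrink the set of missed keys.

Let $r=2^i$ and fix $p$. In any set of $r+1$ keys, at most $w$ keys are missed by the other $r$. Indeed, $w+1$ such keys would contain a swap, and any key in its symmetric difference would be reached. By symmetry, a random $r$-set misses at most $wn_0/r$ keys in expectation. It therefore misses at most $2wn_0/r$ keys with probability at least $1/2$.

So, for any collection of cells, some $r$-set meets this bound for at least half of them. Repeat for the remaining cells, at most $I$ times, and let $Y_i$ be the union. It misses at most $2wn_0/2^i$ keys for every cell.

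Discard the keys in $\bigcup_iY_i$. There are at most $2I2^I\le n_0/8$ of them. Discard also the keys that $Y_I$ misses for some cell, of which there are at most $2Pwn_0/2^I\le n_0/8$. For each $p$, put each remaining key in $U_{p,i}$ for the least $i$ such that $Y_i$ reaches it. For $i\geq2$ such a key is missed by $Y_{i-1}$, which gives property 2. For $i=1$ that property is trivial.

By property 2 and Markov's inequality, at most $n_0/(4I)$ keys violate property 3 for each $i$. Discard these too, and let $X$ be what remains. ∎

For each $p$ and $i$, choose a maximal set $Z_{p,i}\subseteq Y_i$ that does not contain $A\triangle B$ for any swap of $p$ with footprint in $Y_i$. Then $|Z_{p,i}|\le w$. By maximality, each $y'\in Y_i\setminus Z_{p,i}$ has a swap with footprint in $Y_i$ such that $y'\in A\triangle B\subseteq Z_{p,i}\cup\{y'\}$.

Given $y\in U_{p,i}$, take a swap that reaches $y$, oriented so that $y\in A$. Its vector is the unit vector $e_y$ plus at most $w$ entries $\pm1$ in $Y_i$. Cancel each such entry outside $Z_{p,i}$ by adding the swap for that key, suitably oriented. We obtain a list of at most $w+1$ swaps whose vectors sum to
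$$e_y+\zeta_{p,y},$$
where $\zeta_{p,y}$ is supported on $Z_{p,i}$ and has integer entries of absolute value at most $w$. For $y'\in Y_i$, let $\varphi_{p,y}(y')$ count the swaps in this list whose footprint contains $y'$. Then $\|\varphi_{p,y}\|_\infty\le w+1$ and $\|\varphi_{p,y}\|_1\le(w+1)^2$.

Let $\mathbf A$ be the matrix of the map $v\mapsto\big(\sum_{y\in X}v_y\zeta_{p,y}\big)_p$ on $\mathbb R^X$. It has at most $PwI$ nonzero rows, and its entries are integers of absolute value at most $w$. For $v\in\mathbb R^X$, define
$$\psi_i(v)=\max_p\sum_{y\in U_{p,i}}|v_y|\,\varphi_{p,y},\qquad \mathrm{cost}(v)=\|v\|_1+\sum_{i=1}^I\|\psi_i(v)\|_1 ,$$
where the maximum is taken coordinate by coordinate. The cost is a norm, and it is monotone in each $|v_y|$. Write $v^+$ and $v^-$ for the positive and negative parts of $v$.

**Lemma 5.3** *Let $v\in\mathbb Z^X$ be nonzero with $\mathbf Av=0$. The inputs*
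$$f=v^++\sum_i\psi_i(v),\qquad f'=v^-+\sum_i\psi_i(v)$$
*have at most $\mathrm{cost}(v)$ items each. For every cell, they have merge trees that give the same state.*

**Proof:** The length bound is immediate. Fix $p$. For each $y\in X$, take $|v_y|$ copies of the list of swaps for $y$, reversed if $v_y<0$. Call all these swaps $(A_1,B_1),(A_2,B_2),\dots$. Their vectors sum to $v+\sum_yv_y\zeta_{p,y}=v$.

The vector $\sum_r1_{A_r}$ equals $v^+$ on $X$ and is at most $\sum_i\psi_i(v)$ elsewhere. Hence $f=\sum_r1_{A_r}+R$ for some multiset $R$, and $f'=f-v=\sum_r1_{B_r}+R$. Evaluate each $A_r$ and $B_r$ on its fixed tree. Then merge the results and the items of $R$ in the same order for both inputs. The final states agree. ∎

**Lemma 5.4** *Let $Q=n_0^4$. There are $x\in X$ and $v\in\mathbb Z^X$ with $\mathbf Av=0$, $v_x\ge Q/2$ and $\mathrm{cost}(v)=O(QH)$.*

**Proof:** Let $V\subseteq\mathbb R^X$ be the span of the kernel vectors of $\mathbf A$ that have entries in $\{0,\pm1\}$. By the choice of $S$ and the pigeonhole principle, every set of $S$ coordinates supports a nonzero such vector. So no $S$ unit vectors are independent modulo $V$, and $V$ has codimension less than $S$.

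Let $\Pi$ be the orthogonal projection onto $V^\perp$. Choose $x\in X$ uniformly at random, and put $u=\Pi e_x$. Then $e_x-u\in V$, and
$$\mathbb E\,u_x=\mathbb E\|u\|_2^2=\frac{\operatorname{tr}\Pi}{|X|}\le\frac{2S}{n_0},\qquad\mathbb E\|u\|_1\le\sqrt S.\tag{2}$$

Fix $i$. For any vector $v$, let $a_p(v)=\sum_{y\in U_{p,i}}|v_y|$. We have two bounds:
$$\|\psi_i(v)\|_1\le(w+1)\,|Y_i|\max_pa_p(v),\tag{3}$$
$$\|\psi_i(v)\|_1\le\Big((w+1)^3\,|Y_i|\sum_pa_p(v)^2\Big)^{1/2}.\tag{4}$$
The first follows from $\|\varphi_{p,y}\|_\infty\le w+1$. For the second, the vector $\sum_{y\in U_{p,i}}|v_y|\varphi_{p,y}$ has squared Euclidean norm at most $(w+1)^3a_p(v)^2$. Bound the maximum over $p$ by the square root of the sum of squares, and apply Cauchy–Schwarz over $Y_i$.

By property 2 and Cauchy–Schwarz, $a_p(u)^2\le\theta_in_0\sum_{y\in U_{p,i}}u_y^2$. Together with (2) and property 3, this gives
$$\mathbb E\max_pa_p(u)\le\sqrt{2\theta_iS},\qquad\mathbb E\sum_pa_p(u)^2\le8IP\theta_i^2S .$$
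Substituting into (3) and (4) bounds $\mathbb E\|\psi_i(u)\|_1$ by both
$$O\big(w^{3/2}I\sqrt{S\,2^i}\big)\qquad\text{and}\qquad O\big(w^{5/2}I\sqrt{PS/2^i}\big).$$
It is therefore bounded by their geometric mean, which is $O(w^2IS^{1/2}P^{1/4})=O(H/I)$. Summing over $i$ and using (2) gives $\mathbb E\,\mathrm{cost}(u)=O(H)$.

For every $x\in X$, bound (4) and property 3 give $\|\psi_i(e_x)\|_1=O(w^2I\sqrt P)$, so $\mathrm{cost}(e_x)=O(H)$. Since $u_x\ge0$ and $\mathbb E\,u_x\le1/256$, Markov's inequality yields an $x$ with $u_x\le1/4$ and $\mathrm{cost}(e_x-u)=O(H)$.

It remains to make the vector integral. Write $Q(e_x-u)$ in a basis of $V$ made of $\{0,\pm1\}$ kernel vectors, and round each coefficient to the nearest integer. The result $v$ is an integer vector with $\mathbf Av=0$. It differs from $Q(e_x-u)$ by at most $n_0/2$ in each coordinate, so $v_x\ge3Q/4-n_0/2\ge Q/2$. By (3) and property 2, the all-ones vector on $X$ has cost at most $n_0(1+4w(w+1)I^2)\le n_0^3$. Rounding therefore adds at most $Q/2$ to the cost. ∎

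To finish the proof of Theorem 5.1, apply Lemma 5.3 to the vector from Lemma 5.4. If $c$ is large enough, both inputs have at most
$$O(QH)\le\frac{Q}{2\epsilon}\le\epsilon^{-7}$$
items. The vectors $\psi_i(v)$ vanish on $X$. So $f'_x=0$, while $f_x\ge Q/2\ge\epsilon\|f\|_1$. With suitable separate trees, the decoder receives the same $P$ states for both inputs, a contradiction. Hence $1/\epsilon\le cH$.

The bound on $P$ is immediate if $Pw\ge\epsilon^{-2}$. Otherwise $I=O(\log(1/\epsilon))$, and it follows by rearranging. ∎

Two quantitative questions remain open. Under a common tree, we do not know whether polylogarithmic cells allow total size $\epsilon^{-1}L^{O(1)}$. Under separate trees, the optimal exponent for such cells lies between $4/3$ and $2$, and we have not determined it.
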